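\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[margin=3.0cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}
\DeclareMathOperator{\expit}{expit}
\newcommand{\br}{\bar\rho}
\newcommand{\bXi}{\overline{\Xi}}

\title{False Maxima of the Likelihood for Binary Data with Non-ignorable Dropout:
A Classification of Hierarchical Logistic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Identifiability makes the true parameter the only global maximizer of the limiting log-likelihood, but it does not exclude other local maximizers. We ask which correctly specified conditional models for binary data with non-ignorable dropout have such false maxima. At each time, the logit of dropout is an arbitrary function of a proper subset of the binary predictors plus a multiple of the current response. The response follows a hierarchical logistic model containing all main effects and all interactions among the predictors of dropout. We prove that false maxima are absent, for all true values and all positive distributions of the predictors, if and only if the minimal omitted interactions, if any, are pairs that have a common member and contain no predictor of dropout. The logistic AR($p$) model of Morikawa and Kano fails this condition for $p\geq2$. It has no false maximum when the true mechanism is MAR, but every NMAR mechanism in the model produces one for an open set of response processes. If the condition holds or the true mechanism is MAR, and the true value is identified, then with probability tending to one the likelihood equation has exactly one root and the EM algorithm converges to it from every starting value.
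\end{abstract}

\section{Introduction}
Subjects often leave a longitudinal study for reasons connected with the response that would have been recorded next. In the trial of two doses of the contraceptive DMPA reported by \citet{machin88}, the binary response was amenorrhea in each of four periods, and 437 of the 1151 women did not complete the study. If amenorrhea itself made women leave, the dropout is not missing at random (NMAR), and a model for it has to be fitted together with the model for the responses.

Such joint models go back to \citet{fay86} and \citet{baker88} for contingency tables, \citet{diggle94} for repeated measures, and \citet{ibrahim96} for logistic regression. Much of their theory concerns identifiability. \citet{morikawa14} studied conditional models in which the response depends on the last $p$ responses and dropout depends on the previous and the current one. They showed that the logistic AR(1) model is not identified, and that the logistic AR(2) model is identified at a time $t\geq3$ exactly when the second lag has a nonzero coefficient. The second lag serves as an instrument, or shadow variable; see \citet{ma03}, \citet{dhault10}, \citet{miao15} and \citet{beppu23} for identification by such variables. Estimates on the boundary of the parameter space have also been studied \citep{baker88,ghosh20}.

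Identifiability, however, is a statement about the global maximum. Estimates are computed by a local search, either a general optimizer, as in \citet{morikawa14}, or the EM algorithm, whose general theory promises only a stationary point \citep{wu83}. This leads to our question. \emph{If the model is correct and identified and the sample is arbitrarily large, can the likelihood still have a false local maximum, and for which models?}

\citet{srebro07} asked the corresponding question for Gaussian mixtures. There, EM succeeds for two balanced components \citep{xu16,daskalakis17}, false maxima exist for three \citep{jin16}, and extra parameters can remove false maxima \citep{xu18}. For missing data, the closest results we know hold the non-ignorability fixed. \citet{olsen82} showed that the normal selection model has a single maximum for a given correlation, and \citet{hosten07} showed that there is a single local maximum for bivariate multinomial data analyzed as missing at random (MAR). We know of no answer for logistic models in which the non-ignorability parameter is estimated.

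We answer the question for hierarchical logistic models in binary predictors, under the assumptions stated at the start of Section~\ref{sec:problem}. Theorem~\ref{thm:class} gives a necessary and sufficient condition that can be read from the list of interactions. The models satisfying it need not be saturated, and the property is inherited by neither larger nor smaller models. The main step is an inequality for four cells, Lemma~\ref{lem:rect}. Theorem~\ref{thm:mar} shows that for the logistic AR($p$) model, $p\geq2$, the MAR mechanisms are exactly those that never produce a false maximum. Theorem~\ref{thm:sample} carries the positive results over to large samples and to the EM algorithm, without restricting the parameters to a compact set.

We write $Y_1,\ldots,Y_T$ for the binary responses and put $M_t=1$ if $Y_t$ is missing and $M_t=0$ otherwise. The first response is always observed, subjects who drop out do not return, and the $N$ subjects are independent and identically distributed. An asterisk marks a true value, and $\expit(z)=e^z/(1+e^z)$.

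\section{False Maximum Problem}\label{sec:problem}
Fix a time $t$. Let $x\in\{0,1\}^p$ list the predictors at that time, which may be past responses or fully observed binary covariates. We call $x$ a \emph{cell}. A proper subset $U$ of $\{1,\ldots,p\}$, possibly empty, indexes the predictors of dropout. The cells with the same value $u$ of $x_U$ form a \emph{stratum}, and we write $x\in u$. The model is
\begin{equation}\label{eq:model}
\begin{split}
q_x&:=P(Y_t=1\mid M_{t-1}=0,\,x)=\expit(\eta_x),\qquad \eta\in V,\\
h_{uy}&:=P(M_t=1\mid M_{t-1}=0,\,x,\,Y_t=y)=\expit(\alpha_u+\tau y).
\end{split}
\end{equation}
The parameter $\xi=(\eta,\alpha,\tau)$ ranges over a Euclidean space $\Xi$, and the mechanism is MAR when $\tau=0$. The space $V$ is \emph{hierarchical}: it is spanned by the products $\prod_{i\in I}x_i$, where $I$ runs over a family of sets that is closed under taking subsets. We assume throughout that the family contains $U$ and all singletons. A \emph{minimal omitted interaction} is a set outside the family whose proper subsets all belong to it.

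A subject in cell $x$ gives the response $0$, gives the response $1$, or drops out, with probabilities
\[
f_{x0}=(1-q_x)(1-h_{u0}),\qquad f_{x1}=q_x(1-h_{u1}),\qquad m_x=(1-q_x)h_{u0}+q_xh_{u1}.
\]
Let $n_{x0},n_{x1},n_{x\times}$ be the corresponding counts divided by $N$, and let $n_x$ be their sum. Different times have separate parameters. As in \citet[Lemma~2.1]{morikawa14}, the normalized log-likelihood is then a sum over times, and the term for time $t$ is
\[
L_N(\xi)=\sum_x\bigl(n_{x0}\log f_{x0}+n_{x1}\log f_{x1}+n_{x\times}\log m_x\bigr).
\]
We assume that the model holds with $\xi=\xi^*$ and that all the weights $w_x=P(M_{t-1}=0,\,x)$ are positive. Then $L_N$ converges almost surely, uniformly on compact sets, to
\[
L(\xi)=\sum_xw_x\ell_x(\xi),\qquad
\ell_x=f^*_{x0}\log f_{x0}+f^*_{x1}\log f_{x1}+m^*_x\log m_x .
\]
The global maximizers of $L$ are the \emph{exact fits}, that is, the points at which all $f_{xy}$ and $m_x$ take their true values. We say that $\xi^*$ is identified if it is the only exact fit.

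\begin{example}\label{ex:ar}
{\bf Logistic AR($p$) model.}
Take $x=(y_{t-1},\ldots,y_{t-p})$, $U=\{1\}$ and
$\eta_x=\theta_0+\theta_1y_{t-1}+\cdots+\theta_py_{t-p}$, using only the available lags when $t\leq p$. This is the logistic model of \citet{morikawa14}. Its minimal omitted interactions are all the pairs. The same is true when a binary covariate is added as a main effect.
\end{example}

\begin{definition}
A \emph{false maximum} is a local maximizer that is not a global maximizer. A \emph{trap} for $L$ is a compact set $K\subset\Xi$ such that
\[
\max_{\partial K}L<\max_KL<\sup_\Xi L .
\]
\end{definition}

A trap contains a false maximum in its interior. Because the inequalities are strict, it remains a trap after small changes of $(\xi^*,w)$, and almost surely it is a trap for $L_N$ for all large $N$. Our main results are the following.

\begin{theorem}\label{thm:class}
For the model \eqref{eq:model}, the following are equivalent.
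\begin{enumerate}
\item[(a)] There are a set $W\supset U$ and an index $j\notin W$ such that $V$ consists of all functions
\begin{equation}\label{eq:form}
\eta_x=a(x_{-j})+x_j\,\theta(x_W),
\end{equation}
where $x_{-j}$ is $x$ without its $j$th coordinate and $a$ and $\theta$ are arbitrary.
\item[(b)] For every $\xi^*$ and every positive $w$, every stationary point of $L$ is a global maximizer.
\item[(c)] For every identified $\xi^*$ and every positive $w$, $L$ has no false maximum.
\end{enumerate}
If (a) fails, then $\xi^*$ is identified and $L$ has a trap for a nonempty open set of $(\xi^*,w)$.
\end{theorem}

The minimal omitted interactions of \eqref{eq:form} are the pairs $\{j,i\}$ with $i\notin W\cup\{j\}$. Thus (a) says that the minimal omitted interactions, if there are any, are pairs that have a common member and do not meet $U$.

\begin{theorem}\label{thm:mar}
Consider the model \eqref{eq:model}.
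\begin{enumerate}
\item[(i)] If $\tau^*=0$, then for every $V$ every stationary point of $L$ is a global maximizer.
\item[(ii)] Suppose that a minimal omitted interaction meets $U$, as in Example~\ref{ex:ar} with at least two predictors. Then for every $(\alpha^*,\tau^*)$ with $\tau^*\neq0$ and every $R>0$, there is a nonempty open set of $(\eta^*,w)$ for which $\xi^*$ is identified and $L$ has a trap contained in $\{|\tau|>R\}$.
\end{enumerate}
\end{theorem}

In (i), $\tau$ is still a free parameter of the fit. For the proofs we change coordinates. Put
\[
\omega_{uy}=\frac{h_{uy}}{1-h_{uy}},\qquad r_x=\frac{f_{x1}}{f_{x0}},\qquad
b_u=\omega_{u0}+\omega_{u1},\qquad \lambda=\expit(\tau).
\]
Then $\omega_{u0}=b_u(1-\lambda)$, $\omega_{u1}=b_u\lambda$, and
\begin{equation}\label{eq:law}
(f_{x0},f_{x1},m_x)\ \propto\ (1,\ r_x,\ \omega_{u0}+\omega_{u1}r_x).
\end{equation}
The difference $\eta_x-\log r_x=\log\{(1+\omega_{u1})/(1+\omega_{u0})\}$ depends only on $u$. Hence $\log r$ also ranges over $V$, and $(\log r,\log b,\lambda)$ are smooth coordinates on $\Xi$. Let $\bXi$ be the space obtained by allowing $\lambda\in[0,1]$, that is, $\tau=\pm\infty$. The probabilities \eqref{eq:law} remain positive and smooth on $\bXi$. The next lemma is the usual shadow variable argument.

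\begin{lemma}\label{lem:id}
The value $\xi^*$ is identified if and only if $q^*$ is nonconstant on some stratum. In that case $\xi^*$ is the only exact fit in $\bXi$, and the Hessian of $L$ at $\xi^*$ is negative definite.
\end{lemma}
\begin{proof}
The observed probabilities determine $r_x$ and $\omega_{u0}+\omega_{u1}r_x$. Two cells of one stratum with different $r_x$ determine $\omega_{u0}$ and $\omega_{u1}$ there, hence $\lambda$, hence every $b_u$. This recovery is smooth near the true probabilities. So the map from $\xi$ to the probabilities has an injective derivative at $\xi^*$, and the Fisher information is positive definite. If $r^*$ is constant on each stratum, any $\lambda$ can be compensated by the $b_u$.
\end{proof}

\subsection{Models without False Maxima}
At a point of $\bXi$ define, for $x\in u$,
\begin{gather*}
\pi_x=\frac{q_xh_{u1}}{m_x},\qquad S_x=f^*_{x1}+\pi_xm^*_x-q_x,\qquad \rho_x=\frac{m^*_x}{m_x},\\
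D_x=\frac{(1-q_x)h_{u0}}{1-h^*_{u0}}+\frac{q_xh_{u1}}{1-h^*_{u1}},\qquad
\br_x=\frac{(1-q_x)\omega^*_{u0}+q_x\omega^*_{u1}}{D_x}.
\end{gather*}
Here $\pi_x$ is the fitted probability that a missing response equals $1$. Differentiating \eqref{eq:law} and using $q_x=f_{x1}+\pi_xm_x$, we get
\begin{equation}\label{eq:scores}
\frac{\partial\ell_x}{\partial\log r_x}=S_x,\qquad
\frac{\partial\ell_x}{\partial\log b_u}=m^*_x-m_x,\qquad
\frac{\partial\ell_x}{\partial\lambda}=(m^*_x-m_x)\frac{r_x-1}{1-\lambda+\lambda r_x}.
\end{equation}

\begin{lemma}\label{lem:identity}
At every point of $\bXi$,
\begin{equation}\label{eq:gap}
D_x(\rho_x-\br_x)=(\omega^*_{u1}-\omega^*_{u0})\,S_x .
\end{equation}
If $\partial L/\partial b_u=0$ for all $u$, then
\begin{equation}\label{eq:J}
(\lambda^*-\lambda)\frac{\partial L}{\partial\lambda}=\sum_u\frac{b_u}{b^*_u}J_u,
\qquad J_u:=\sum_{x\in u}w_xD_x(\rho_x-1)(\br_x-1).
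\end{equation}
\end{lemma}
\begin{proof}
The definition of $S_x$ gives $f^*_{x1}=q_x(1-h_{u1}\rho_x)+S_x$ and $f^*_{x0}=(1-q_x)(1-h_{u0}\rho_x)-S_x$. Substituting these into $\rho_xm_x=\omega^*_{u0}f^*_{x0}+\omega^*_{u1}f^*_{x1}$ gives \eqref{eq:gap}. Next,
\[
D_x(\br_x-1)=\omega^*_{u0}f_{x0}+\omega^*_{u1}f_{x1}-m_x
=m_x\left\{\frac{b^*_u}{b_u}-1+\frac{b^*_u}{b_u}\,\frac{(\lambda^*-\lambda)(r_x-1)}{1-\lambda+\lambda r_x}\right\}.
\]
Multiply by $w_x(\rho_x-1)b_u/b^*_u$, sum over $x$, and use \eqref{eq:scores}.
\end{proof}

In a saturated model, stationarity gives $S_x=0$, and $J_u$ is a sum of squares. In other models, single terms of $J_u$ can be negative. The next lemma controls them four at a time.

\begin{lemma}\label{lem:rect}
Suppose $\tau^*\neq0$, and fix a point of $\bXi$. Let $0,1,2,3$ label four cells of one stratum such that
\[
\eta_0+\eta_3=\eta_1+\eta_2,\qquad \eta^*_0+\eta^*_3=\eta^*_1+\eta^*_2 .
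\]
Suppose that $S_0,\,-S_1,\,-S_2,\,S_3$ are all positive or all negative. Then
\[
\sum_{i=0}^3\Phi_i>0,\qquad\text{where}\quad \Phi_i:=\frac{(\rho_i-1)(\br_i-1)}{|\rho_i-\br_i|}.
\]
\end{lemma}

We prove this in Appendix~\ref{app:rect}. It implies that, once the other parameters are stationary, the score for $\lambda$ points toward the true value.

\begin{proposition}\label{prop:pos}
Suppose that $V$ has the form \eqref{eq:form} or that $\tau^*=0$. Let $\xi\in\bXi$ be a point at which the derivatives of $L$ with respect to $\log r\in V$ and $b$ vanish. Then either $\xi$ is an exact fit or $(\lambda^*-\lambda)\,\partial L/\partial\lambda>0$.
\end{proposition}
\begin{proof}
By \eqref{eq:scores},
\begin{equation}\label{eq:orth}
\sum_xv_xw_xS_x=0\qquad\text{for all }v\in V.
\end{equation}
By \eqref{eq:J}, it suffices to show that all $J_u\geq0$, and that they all vanish only at an exact fit.

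Let $\tau^*=0$. Then $\rho_x=\br_x$ by \eqref{eq:gap}, so $J_u\geq0$. If all $J_u$ vanish, then $m=m^*$ and
\[
S_x=f^*_{x1}-f_{x1}=(1-m^*_x)\left(\frac{r^*_x}{1+r^*_x}-\frac{r_x}{1+r_x}\right).
\]
Taking $v=\log r^*-\log r$ in \eqref{eq:orth} gives $r=r^*$.

Now let $\tau^*\neq0$ and let $V$ have the form \eqref{eq:form}. Fix a value of $x_W$. The cells with this value lie in one stratum, and they split into pairs that differ only in $x_j$. By \eqref{eq:orth}, on the $k$th pair $w_xS_x$ equals some $\sigma_k$ at $x_j=1$ and $-\sigma_k$ at $x_j=0$, and $\sum_k\sigma_k=0$. Whenever $\sigma_k>0>\sigma_l$, the union $Q$ of pairs $k$ and $l$ satisfies the hypotheses of Lemma~\ref{lem:rect}. Give it the weight
\[
\sigma_Q=\sigma_k|\sigma_l|\Big/\sum_{i:\,\sigma_i>0}\sigma_i .
\]
Doing this for every value of $x_W$, we have $w_x|S_x|=\sum_{Q\ni x}\sigma_Q$ for all $x$. (This is a simple case of the conformal decomposition of \citealp{rockafellar69}.) If $S_x\neq0$, then \eqref{eq:gap} gives $D_x=|\omega^*_{u1}-\omega^*_{u0}|\,|S_x|/|\rho_x-\br_x|$. Therefore
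\[
J_u=\sum_{x\in u:\,S_x=0}w_xD_x(\rho_x-1)^2+|\omega^*_{u1}-\omega^*_{u0}|\sum_{Q\subset u}\sigma_Q\sum_{x\in Q}\Phi_x\ \geq\ 0 .
\]
If all $J_u$ vanish, there are no sets $Q$, so $S_x=0$ and $\rho_x=1$ for all $x$. Then $m_x=m^*_x$ and $f_{x1}=f^*_{x1}$.
\end{proof}

This proves Theorem~\ref{thm:mar}(i) and the implication (a)$\Rightarrow$(b) of Theorem~\ref{thm:class}.

\subsection{False Maxima of the Logistic AR($p$) Model}
We construct traps on a few cells and then extend them. Call a set $C$ of cells a \emph{circuit}, with nonzero coefficients $c_x$, if the restriction of $V$ to $C$ is $\{v:\sum_{x\in C}c_xv_x=0\}$. Let $\Xi_C$ be the space of the parameters that affect $C$, namely $(r_x)_{x\in C}$, the $b_u$ of the strata meeting $C$, and $\tau$.

\begin{lemma}\label{lem:ext}
Split a circuit $C$ into a set $C_1$ of reference cells and a remainder $C_2$. Suppose that each stratum meeting $C$ meets $C_1$, and that $r^*$ is constant on the reference cells of each stratum. Let $Z\subset\Xi_C$ be the set on which the reference cells are fitted exactly. Suppose that $F=\sum_{x\in C_2}v_x\ell_x$, with all $v_x>0$, satisfies
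\[
\max_{\partial K_0}F<\max_{K_0}F
\]
for a compact set $K_0\subset Z$, the boundary being taken in $Z$. Then there is a vector $w^\circ$, positive on $C$ and zero elsewhere, with the following property. For every positive $w$ close enough to $w^\circ$, there is a compact set $K\subset\Xi$ with $\max_{\partial K}L<\max_KL$, on which $\tau$ takes the same values as on $K_0$.
\end{lemma}

The proof is in Appendix~\ref{app:ext}. If $\xi^*$ is identified and $\tau\neq\tau^*$ on $K_0$, then $K$ is a trap.

\begin{proposition}\label{prop:cross}
Let $I$ be a minimal omitted interaction that meets $U$, and let $C=\{x:x_i=0\text{ for }i\notin I\}$. Fix $(\alpha^*,\tau^*)$ with $\tau^*\neq0$, and fix $R>|\tau^*|$. There are $\eta^*\in V$ and a vector $w^\circ$, positive on $C$ and zero elsewhere, such that $\xi^*$ is identified and $L$ has a trap in $\{|\tau|>R\}$ for every positive $w$ close enough to $w^\circ$.
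\end{proposition}
\begin{proof}
Replacing $Y_t$ by $1-Y_t$ changes $(\eta,\alpha,\tau)$ to $(-\eta,\alpha+\tau,-\tau)$, so we may assume $\tau^*>0$. The set $C$ is a circuit with $c_x=(-1)^{\sum_ix_i}$. It meets at least two strata, say $u$ and $u'$. Since $I\not\subset U$, each stratum that meets $C$ contains equally many of its cells of each sign. Choose $z\in u\cap C$ and $z'\in u'\cap C$ with $c_z=c_{z'}$, and put $C_2=\{z,z'\}$.

For small $\varepsilon>0$, put $r^*_x=\varepsilon$ on the reference cells of $u$ and $r^*_x=1$ on all other reference cells. Put $r^*_z=1$ and $r^*_{z'}=\varepsilon$. Then $\sum_Cc_x\log r^*_x=0$, so $\log r^*$ extends to an element of $V$. This defines $\eta^*$, and $\xi^*$ is identified by Lemma~\ref{lem:id}.

On $Z$ we have $r_z=\varepsilon e^\theta$ and $r_{z'}=e^{-\theta}$ for some $\theta\in\mathbb R$. Write $e^\tau=k/\varepsilon$. Then $(\theta,k)$ are coordinates on $Z$, and by \eqref{eq:law} the fitted laws at $z$ and $z'$ are proportional to
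\[
\left(1,\ \varepsilon e^\theta,\ (\omega^*_{u0}+\varepsilon\omega^*_{u1})\frac{1+ke^\theta}{1+k}\right),
\qquad
\left(1,\ e^{-\theta},\ b^*_{u'}\frac{\varepsilon+ke^{-\theta}}{\varepsilon+k}\right).
\]
The true law at $z$ is proportional to $(1,1,b^*_u)$. The true law at $z'$ tends to $(1-h,0,h)$ as $\varepsilon\to0$, where $h=h^*_{u'0}$. Take $F=h\ell_z+\ell_{z'}$. Then $F-hf^*_{z1}\log\varepsilon$ converges, uniformly on compact sets of $(\theta,k)$, to a constant plus
\begin{equation}\label{eq:F0}
h\bigl\{m^*_z\log O-\log(1+O)\bigr\}
-\Bigl[h(1-f^*_{z1})\theta+\log\bigl\{1+(1+b^*_{u'})e^{-\theta}\bigr\}\Bigr],
\end{equation}
where $O=\omega^*_{u0}(1+ke^\theta)/(1+k)$.

The square bracket is strictly convex in $\theta$. It is minimized at the solution $\theta^\circ$ of
\[
\frac{(1+b^*_{u'})e^{-\theta}}{1+(1+b^*_{u'})e^{-\theta}}=h(1-f^*_{z1}).
\]
The right side is less than $h$, so $e^{\theta^\circ}>(1+b^*_{u'})/\omega^*_{u'0}>1+e^{\tau^*}$. The first term of \eqref{eq:F0} is maximized only at
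\[
O^\circ=m^*_z/(1-m^*_z)=\omega^*_{u0}(1+e^{\tau^*})/2 .
\]
At $\theta=\theta^\circ$, the ratio $O/\omega^*_{u0}$ increases strictly from $1$ to $e^{\theta^\circ}$ as $k$ runs over $(0,\infty)$. Since $1<(1+e^{\tau^*})/2<e^{\theta^\circ}$, exactly one $k^\circ$ gives $O=O^\circ$.

Thus $(\theta^\circ,k^\circ)$ is the unique maximizer of \eqref{eq:F0}. Let $K_0$ be a closed disc around it in $\mathbb R\times(0,\infty)$. For small $\varepsilon$, we have $\max_{\partial K_0}F<\max_{K_0}F$, and $\tau=\log(k/\varepsilon)>R$ on $K_0$. Lemma~\ref{lem:ext} completes the proof.
\end{proof}

Traps and identification persist under small changes of $(\eta^*,w)$, so Theorem~\ref{thm:mar}(ii) follows. In an AR($p$) model the weights are determined by the earlier times. The required weights do arise in this way, and they can do so repeatedly.

\begin{corollary}\label{cor:ar}
Consider the logistic AR($p$) model with $p\geq2$ and $T\geq p+1$, in which there is no dropout at time $2$. Fix any true dropout parameters with $\tau^*\neq0$ at each time $t\geq3$. For a nonempty open set of true response parameters, the whole parameter is identified and the limiting log-likelihood of the whole study has at least $2^{\lfloor T/(p+1)\rfloor}-1$ disjoint traps.
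\end{corollary}
\begin{proof}
Take the multiples $t$ of $p+1$ in increasing order. At time $t$, use the response parameters of Proposition~\ref{prop:cross} with $I=\{1,2\}$. Rescaling $w$ does not affect traps. So it suffices that, given $M_{t-1}=0$, the pair $(Y_{t-2},Y_{t-1})$ has a prescribed positive law and $Y_{t-p},\ldots,Y_{t-3}$ are zero with probability close to one.

Let the transitions at times $t-p,\ldots,t-2$ ignore the past, and let the transition at time $t-1$ depend only on $Y_{t-2}$. Make $Y_s=1$ very unlikely for $t-p\leq s\leq t-3$. It remains unlikely given $M_{t-1}=0$, because the probability of staying is bounded below. Choose the two parameters at time $t-1$ to give the required law of $Y_{t-1}$ given $Y_{t-2}$ and $M_{t-1}=0$. Then choose $P(Y_{t-2}=1)$ to give the required law of $Y_{t-2}$ given $M_{t-1}=0$.

Finally, give the second lag a small nonzero coefficient at every time $s\geq3$ that is not a multiple of $p+1$. The traps persist, and every time is identified, by Lemma~\ref{lem:id} or because nothing is missing. Both properties are open conditions. At each multiple of $p+1$, choose either the trap or a small closed ball around the true value that is disjoint from it. At the other times choose a closed ball around the true value. The limiting log-likelihood is a sum over times, so each product of these sets that involves at least one trap is a trap.
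\end{proof}

The absence of dropout at time $2$ is one of the conditions proposed by \citet{morikawa14} to identify that time. It plays no other role here.

\subsection{False Maxima of the Remaining Models}
The other models that violate \eqref{eq:form} have traps that arise within one stratum. The construction rests on the identity
\begin{equation}\label{eq:cubic}
(5+s)(14+s)^2-(7+s)^2(20+s)=s(7-s).
\end{equation}

\begin{proposition}\label{prop:within}
Suppose that a stratum $u$ contains a circuit $C$ that can be divided into four groups of cells whose coefficients sum to $1,-2,2,-1$. Then $L$ has a trap for some identified $\xi^*$ and some positive $w$.
\end{proposition}
\begin{proof}
Put $a_x=5,7,14,20$ on the four groups respectively. Let $r^*_x=\varepsilon a_x$ on $C$, $\omega^*_{u0}=8$ and $\omega^*_{u1}=1/\varepsilon$. By \eqref{eq:cubic} with $s=0$, $\log r^*$ extends to an element of $V$. Choose the intercepts of the other strata arbitrarily. Then $\xi^*$ is identified, and $e^{\tau^*}=1/(8\varepsilon)$.

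Take one cell $z$ of the first group as the only reference cell. On $Z$ write $\omega=\omega_{u0}$ and $\beta_x=\omega_{u1}r_x$. This identifies $Z$ with the set
\[
\Bigl\{(\omega,\beta):\ \omega>0,\ \beta_x>0,\ \omega+\beta_z=13,\ \sum_{x\in C}c_x\log\beta_x=0\Bigr\},
\]
which does not depend on $\varepsilon$. In these coordinates $r_x=5\varepsilon\beta_x/\beta_z$ and $e^\tau=\beta_z/(5\varepsilon\omega)$. As $\varepsilon\to0$, the function $F=\sum_{x\in C\setminus\{z\}}\ell_x$ converges uniformly on compact sets to
\[
\sum_{x\in C\setminus\{z\}}\left\{\frac{8+a_x}{9+a_x}\log(\omega+\beta_x)-\log(1+\omega+\beta_x)\right\}.
\]
Each term is largest exactly when $\omega+\beta_x=8+a_x$. So all terms are largest exactly when $\beta_x=a_x+s$ for every $x\in C$, where $s=8-\omega$. By \eqref{eq:cubic}, this point lies in $Z$ just for $s=0$ and $s=7$.

Let $K_0$ be a small closed ball in $Z$ around the point $s=7$, where $\omega=1$. For small $\varepsilon$ we have $\max_{\partial K_0}F<\max_{K_0}F$. On $K_0$, $\varepsilon e^\tau$ is close to $12/5$, so $\tau\neq\tau^*$. Apply Lemma~\ref{lem:ext}.
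\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
We have shown (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate. Suppose that (a) fails. It suffices to find one identified $\xi^*$ and one positive $w$ with a trap. If a minimal omitted interaction meets $U$, use Proposition~\ref{prop:cross}.

Otherwise none meets $U$. A nonempty family of pairs with no common member contains either a triangle or two disjoint pairs. Hence one of the following cases occurs, after relabeling. In each case we set the coordinates that are not displayed to zero, so the cells lie in one stratum.
\begin{enumerate}
\item A minimal omitted interaction has $k\geq3$ members. The $2^k$ cells obtained by varying these coordinates form a circuit with $c_x=(-1)^{\sum_ix_i}$.
\item The pairs $\{1,2\}$ and $\{3,4\}$ are omitted. Take the cells $1100$, $0010$, $0001$ with coefficient $1$, and $0011$, $1000$, $0100$ with coefficient $-1$.
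\item The pairs $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ are omitted. Take $111$ with coefficient $1$, $000$ with coefficient $2$, and $100$, $010$, $001$ with coefficient $-1$.
\end{enumerate}
In cases 2 and 3, every interaction in $V$ vanishes on the listed cells. So $V$ restricts to the affine functions, and the displayed coefficients give their only relation. These sets are therefore circuits.

In cases 1 and 2 the coefficients are $\pm1$, with at least three of each sign. Form groups of one positive cell, two negative cells, two positive cells and one negative cell, and add all remaining cells to the first group. In case 3 use the groups $\{111\}$, $\{100,010\}$, $\{000\}$, $\{001\}$. Proposition~\ref{prop:within} applies in each case.
\end{proof}

\section{Consequences for Data Analysis}
\subsection{Parameter Estimation}
One step of the EM algorithm assigns the dropouts in cell $x$ to $Y_t=1$ and $Y_t=0$ in the proportions $\pi_x$ and $1-\pi_x$. It then fits the two logistic regressions \eqref{eq:model} to the completed table. When all observed counts are positive, the completed log-likelihood $\mathcal Q(\cdot\mid\xi_k)$ is strictly concave in $(\eta,\alpha,\tau)$ and has a unique maximizer $\xi_{k+1}$. Jensen's inequality gives the standard bound
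\begin{equation}\label{eq:em}
L_N(\xi)-L_N(\xi_k)\geq\mathcal Q(\xi\mid\xi_k)-\mathcal Q(\xi_k\mid\xi_k).
\end{equation}
By concavity, $L_N\geq L_N(\xi_k)$ on the whole segment from $\xi_k$ to $\xi_{k+1}$. So if EM starts in a trap $K$ at a point where $L_N>\max_{\partial K}L_N$, it never leaves $K$. Under the conditions of Proposition~\ref{prop:pos}, in contrast, the starting value does not matter.

\begin{theorem}\label{thm:sample}
In the model \eqref{eq:model}, suppose that $\xi^*$ is identified, and that $V$ has the form \eqref{eq:form} or $\tau^*=0$. There are positive constants $c_1$ and $c_2$, depending on the model, $\xi^*$ and $w$, such that the following hold with probability at least $1-c_1e^{-c_2N}$.
\begin{enumerate}
\item[(i)] $L_N$ has exactly one stationary point $\hat\xi$ in $\Xi$, and it is the global maximizer.
\item[(ii)] The EM iterates converge to $\hat\xi$ from every starting value in $\Xi$.
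\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sample}. On a compact set, the passage from the limit to the sample is a standard argument \citep[see][]{mei18}. The additional work is to exclude roots and iterates that escape to $\tau=\pm\infty$.

\subsection{Model Selection}
In the DMPA trial, the predictors at $t=3,4$ are $x_1=y_{t-1}$, $x_2=y_{t-2}$ and the dose $x_3$, with $U=\{1\}$. Table~\ref{tb:models} applies Theorem~\ref{thm:class} to the nine hierarchical models that contain all main effects.

\begin{table}[htbp]
\caption{Response models for the DMPA trial at $t=3,4$}
\label{tb:models}
\begin{center}
\begin{tabular}{lclc}
\hline
interactions included & $\dim V$ & minimal omitted & false maxima possible\\ \hline
none & 4 & 12, 13, 23 & yes\\
12 & 5 & 13, 23 & yes\\
13 & 5 & 12, 23 & yes\\
23 & 5 & 12, 13 & yes\\
12, 23 & 6 & 13 & yes\\
13, 23 & 6 & 12 & yes\\
12, 13 & 6 & 23 & no\\
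12, 13, 23 & 7 & 123 & yes\\
12, 13, 23, 123 & 8 & none & no\\ \hline
\end{tabular}
\end{center}
\end{table}

\citet{morikawa14} fitted the first model. Adding the two interactions with $y_{t-1}$ removes the false maxima of $L$. Adding the remaining two-factor interaction makes them possible again, and adding the three-factor interaction removes them again. At $t=2$, the interaction of $y_1$ with dose is what is needed. The enlarged models contain the original one, so they are correct whenever it is, and by Lemma~\ref{lem:id} they are identified at the same true values. At such values their estimates are consistent, and so provide starting values for the original model. We have not refitted the DMPA data, and we do not claim that the published estimates are a false maximum.

\section{Conclusions and Discussion}
Identifiability and the absence of false maxima are different properties of the model \eqref{eq:model}. The first asks only that the response probability vary within some stratum. The second holds for all true values and weights exactly when the response model has the form \eqref{eq:form}. The smallest such model has $2^{p-1}+2^{|U|}$ response parameters, so the guarantee is cheap for short histories and expensive for long ones. The distinction is present even when dropout depends on the current response alone: for $U=\emptyset$, the main effects model satisfies the condition with two predictors and fails it with three.

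Our results have three limitations. First, they assume that the model is correct, and the sample size needed in Theorem~\ref{thm:sample} depends on the true value. Second, our traps are built from unbalanced weights and from cells in which one response is rarely observed. They occur on open sets, but we have not determined how large these sets are. Proposition~\ref{prop:within}, unlike Proposition~\ref{prop:cross}, also uses a large $\tau^*$. Third, we have treated binary predictors and separate parameters at each time. Continuous covariates, equality constraints across times and marginal models remain to be studied.

\appendix
\section{Proof of Lemma \ref{lem:rect}}\label{app:rect}
We omit the index $u$. Exchanging the two values of the response leaves $\rho_i$ and $\br_i$ unchanged and reverses the signs of $\eta_i$, $\eta^*_i$ and $S_i$. So we may assume $h^*_1>h^*_0$. By \eqref{eq:gap}, $S_i$ then has the sign of $\rho_i-\br_i$. Call cell $i$ positive or negative according to this sign. The four cells form a rectangle with edges $01$, $23$, $02$ and $13$, and each edge joins a positive cell to a negative one.

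\medskip\noindent\emph{Step 1: ordering.}
Relabel the rectangle so that $q_0\leq q_1,q_2\leq q_3$. For fixed $h_0$ and $h_1$, the function $\ell_i$ is concave in $q_i$, and $S_i=q_i(1-q_i)\,\partial\ell_i/\partial q_i$. Also $\rho_i$ increases with $q^*_i$, while $\br_i$ does not depend on $q^*_i$. So a positive cell remains positive if $q_i$ is lowered or $q^*_i$ is raised. It follows that
\begin{equation}\label{eq:order}
i\text{ negative},\quad i'\text{ positive},\quad q_i\leq q_{i'}\quad\Longrightarrow\quad q^*_i<q^*_{i'} .
\end{equation}
One of the parallel edges $0\to1$ and $2\to3$ goes from a negative cell to a positive one. So $q^*$ increases strictly along it, and by additivity of $\eta^*$ along both. If $q$ were constant along these edges, then \eqref{eq:order}, applied to the other edge in reverse, would give a contradiction. The same holds for $0\to2$ and $1\to3$. Hence $q$, $q^*$ and $m^*$ increase strictly along all four edges.

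\medskip\noindent\emph{Step 2: a bound for one edge.}
We have
\[
\Phi_i=\pm(\br_i-1)+\frac{(\br_i-1)^2}{|\rho_i-\br_i|},
\]
with the sign of cell $i$. Let $i$ be positive and $i'$ negative. Put $\delta=\br_{i'}-\br_i$ and
\[
g=|\rho_i-\br_i|+|\rho_{i'}-\br_{i'}|=\delta+\rho_i-\rho_{i'}>0 .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:edge}
\Phi_i+\Phi_{i'}\ \geq\ -\delta+\frac{\delta^2}{g}=\frac{(\br_{i'}-\br_i)(\rho_{i'}-\rho_i)}{g}.
\end{equation}
Suppose that $h_1\leq h_0$. Then $m$ does not increase along the edges, so $\rho$ increases strictly. So does $\br$, because its derivative in $q$ has the sign of $h^*_1h_0-h^*_0h_1>0$. Applying \eqref{eq:edge} to the edges $01$ and $23$ proves the lemma in this case. From now on $h_1>h_0\geq0$.

\medskip\noindent\emph{Step 3: the position of the rectangle.}
Let $A_i=e^{\eta_i}$ and $A^*_i=e^{\eta^*_i}$, and put
\[
P=A_0A_3=A_1A_2,\qquad \Lambda=A_0+A_3-A_1-A_2=\frac{(A_1-A_0)(A_2-A_0)}{A_0}>0 .
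\]
Define
\[
\kappa=\frac{h_0}{h_1},\qquad \gamma=\frac{\omega^*_0}{\omega^*_1},\qquad \zeta=\frac{1-h^*_1}{1-h^*_0},\qquad
\nu=\kappa\zeta,\qquad d=\nu-\gamma,\qquad B=1-\kappa+d .
\]
Then $0\leq\nu\leq\kappa<1$. Since $h^*_0/h^*_1=\gamma/\zeta$, we have $0<\gamma<\zeta<1$. Also $B=(1-\kappa)(1-\gamma)+\kappa(\zeta-\gamma)>0$. As functions of $A=e^\eta$,
\begin{equation}\label{eq:mrho}
m=h_1\frac{\kappa+A}{1+A},\qquad
\br=\frac{h^*_1}{h_1}\,\frac{\gamma+A}{\nu+A}=\frac{h^*_1}{h_1}\left(1-\frac{d}{\nu+A}\right).
\end{equation}
Multiplying out gives
\[
m\br-h^*_0=\frac{(h^*_1-h^*_0)A(A+a_1)}{(1+A)(\nu+A)},\qquad
h^*_1-m\br=\frac{h^*_1B(A+a_2)}{(1+A)(\nu+A)}>0,
\]
where
\[
a_1=\frac{\nu(1-\gamma)-\gamma(1-\zeta)}{\zeta-\gamma},\qquad a_2=\frac{\kappa(\zeta-\gamma)}{B}\geq0 .
\]
These constants satisfy
\begin{gather}
a_1-a_2=d\,\frac{(1-\zeta)(1-\kappa)(1-\gamma)}{(\zeta-\gamma)B},\label{eq:diff}\\
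Ba_1a_2=\kappa d+\nu\gamma(1-\kappa)=B\nu^2+d(\kappa-\nu)(1+\nu).\label{eq:prod}
\end{gather}
The sign of cell $i$ is that of $m^*_i-m_i\br_i$, and $m^*_i=(h^*_0+h^*_1A^*_i)/(1+A^*_i)$. So it is the sign of $A^*_i-\chi_i$, where
\[
\chi_i=\frac{m_i\br_i-h^*_0}{h^*_1-m_i\br_i}=\frac{h^*_1-h^*_0}{h^*_1B}\cdot\frac{A_i(A_i+a_1)}{A_i+a_2}.
\]

Let $\sigma=\pm1$ be the common sign of cells $0$ and $3$. If $\sigma=1$, then $\chi_1$ and $\chi_2$ are positive, hence so is $\chi_3$, and
\[
\chi_0\chi_3<A^*_0A^*_3=A^*_1A^*_2<\chi_1\chi_2 .
\]
If $\sigma=-1$, then $\chi_0>0$, hence all $\chi_i$ are positive, and both inequalities are reversed. Let $G(s)=(A_1+s)(A_2+s)$, so that $(A_0+s)(A_3+s)=G(s)+s\Lambda$. Then $\chi_0\chi_3-\chi_1\chi_2$ has the sign of
\[
a_1G(a_2)-a_2G(a_1)=(a_1-a_2)(P-a_1a_2).
\]
With \eqref{eq:diff}, this gives
\begin{equation}\label{eq:position}
\sigma\,d\,(P-a_1a_2)<0 .
\end{equation}
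In particular $d\neq0$.

\medskip\noindent\emph{Step 4: the case $\sigma=-1$.}
By \eqref{eq:position} and \eqref{eq:prod}, $d(P-\nu^2)>d(a_1a_2-\nu^2)\geq0$. By \eqref{eq:edge} and \eqref{eq:mrho},
\[
\sum_i\Phi_i\geq\br_1+\br_2-\br_0-\br_3=\frac{h^*_1}{h_1}\,\frac{d\,\Lambda\,(P-\nu^2)}{\prod_i(\nu+A_i)}>0 .
\]

\medskip\noindent\emph{Step 5: the case $\sigma=1$.}
We first show that
\begin{equation}\label{eq:mu}
\frac{P-\nu^2}{d}\leq\mu:=\frac{\kappa}{1-\kappa}\min\left(1,\frac{\nu}{\gamma}\right).
\end{equation}
If $d>0$, then $\gamma<\nu$ and $1-\kappa<B$. So \eqref{eq:position} and \eqref{eq:prod} give
\[
(1-\kappa)P<BP<\kappa d+\nu\gamma(1-\kappa)<\kappa d+\nu^2(1-\kappa).
\]
If $d<0$, then $\gamma>\nu$ and $1-\kappa>B$. So the same two relations give
\[
\gamma(1-\kappa)P\geq\nu BP\geq\nu\kappa d+\nu^2\gamma(1-\kappa).
\]
In both cases \eqref{eq:mu} follows on rearranging and dividing by $d$.

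Put $\Delta=\br_1-\br_0$ and $\Delta'=\br_3-\br_2$, both of which have the sign of $d$. Put $\Gamma=\br_1(m_1/m_0-1)>0$. Since $m^*_0<m^*_1$ and cell $1$ is negative,
\[
\rho_0-\rho_1<\rho_1(m_1/m_0-1)<\Gamma .
\]
So on the edge $01$ we have $0<g<\Delta+\Gamma$. Applying \eqref{eq:edge} to the edges $01$ and $23$,
\[
\sum_i\Phi_i>-\Delta+\frac{\Delta^2}{\Delta+\Gamma}+\Delta'
=\frac{\Delta\Delta'\Gamma}{\Delta+\Gamma}\left(\frac1\Gamma+\frac1\Delta-\frac1{\Delta'}\right).
\]
The factor in front of the parentheses is positive. From \eqref{eq:mrho} and $A_3=A_1A_2/A_0$,
\[
\frac{h^*_1}{h_1}(A_1-A_0)\left(\frac1\Gamma+\frac1\Delta-\frac1{\Delta'}\right)
=\frac{\nu+A_1}{\gamma+A_1}\cdot\frac{(1+A_1)(\kappa+A_0)}{1-\kappa}
-\left(1-\frac{A_0}{A_2}\right)\frac{P-\nu^2}{d}.
\]
The first term on the right exceeds $\mu$, because $(\nu+A_1)/(\gamma+A_1)\geq\min(1,\nu/\gamma)$. The subtracted term is at most $\mu$, by \eqref{eq:mu}, $\mu\geq0$ and $0<A_0/A_2<1$. Hence $\sum_i\Phi_i>0$. \qed

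\section{Proof of Lemma \ref{lem:ext}}\label{app:ext}
In each stratum meeting $C$, replace the coordinate $b_u$ by $\log(\omega_{u0}+\omega_{u1}r_x)$ for one reference cell $x$. Together with $\log r$ and $\tau$, these coordinates make $\Xi_C$ a Euclidean space in which $Z$ is an affine subspace. Since $\tau$ is unconstrained on $Z$, we can write $\Xi_C=Z\times\mathbb R^k$, with $Z$ corresponding to $Z\times\{0\}$ and with $\tau$ depending only on the first factor. Let $K_1$ be the product of $K_0$ and the closed unit ball. Let $\psi^\circ$ maximize $F$ on $K_0$.

The function $H=\sum_{x\in C_1}\{\ell_x-\ell_x(\xi^*)\}$ is nonpositive and vanishes exactly on $Z$. Since $\partial K_1$ is compact and $\partial K_1\cap Z=\partial K_0$,
\[
\limsup_{s\to\infty}\ \max_{\partial K_1}(F+sH)\leq\max_{\partial K_0}F<F(\psi^\circ).
\]
Fix a large $s$. Let $w^\circ_x$ be $s$ on $C_1$, $v_x$ on $C_2$ and $0$ elsewhere. There is then $\delta>0$ such that, for all $w$ close to $w^\circ$, the function $L_C=\sum_{x\in C}w_x\ell_x$ satisfies
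\[
\max_{\partial K_1}L_C<L_C(\psi^\circ)-\delta .
\]

If $C$ contains every cell, take $K=K_1$. Otherwise write a point of $\Xi$ as $(\psi,\phi)$ with $\psi\in\Xi_C$. Here $\phi$ consists of the remaining linear coordinates of $\log r$ and of the $\log b_u$ for strata that miss $C$. The function $L'=\sum_{x\notin C}w_x\ell_x$ is nonpositive, and $L'(\psi^\circ,0)>-\delta$ when the weights outside $C$ are small enough.

Fix such a positive $w$. A lower bound on $L'$ bounds all fitted probabilities outside $C$ away from zero. By \eqref{eq:law}, it therefore bounds $\phi$ for $\psi\in K_1$. So $L'\to-\infty$ as $|\phi|\to\infty$, uniformly on $K_1$. For large $R'$, it follows that $L=L_C+L'$ is larger at $(\psi^\circ,0)$ than anywhere on the boundary of $K=K_1\times\{|\phi|\leq R'\}$. \qed

\section{Proof of Theorem \ref{thm:sample}}\label{app:sample}
The array $n$ of sample proportions has mean $n^*=(w_xf^*_{x0},w_xf^*_{x1},w_xm^*_x)_x$. By Hoeffding's inequality, it suffices to prove (i) and (ii) for all $n$ in a neighborhood of $n^*$. Consider on $\bXi$ the equations
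\begin{align}
&\sum_xv_x(n_{x1}+\pi_xn_{x\times}-n_xq_x)=0\qquad\text{for all }v\in V,\label{eq:s1}\\
&\sum_{x\in u}(n_{x\times}-n_xm_x)=0\qquad\text{for all }u,\label{eq:s2}\\
&\sum_ug_u=0,\qquad\text{where }g_u=\sum_{x\in u}\pi_x(n_{x\times}-n_xm_x).\label{eq:s3}
\end{align}
As in \eqref{eq:scores}, the first two say that the derivatives of $L_N$ in $\log r$ and $b$ vanish. Since $\pi_x-\lambda=\lambda(1-\lambda)(r_x-1)/(1-\lambda+\lambda r_x)$, the third then says that $\lambda(1-\lambda)\,\partial L_N/\partial\lambda=0$. Taking $v$ in \eqref{eq:s1} to be the indicator of a stratum gives
\begin{equation}\label{eq:gu}
g_u=\sum_{x\in u}(n_xf_{x1}-n_{x1}).
\end{equation}

\medskip\noindent\emph{Step 1: the solutions stay in a compact subset of $\bXi$.}
Let $n$ range over a compact neighborhood of $n^*$ consisting of positive arrays. The numbers $(n_{x1}+\pi_xn_{x\times})/n_x$ stay away from $0$ and $1$. So with $v=\eta$ in \eqref{eq:s1}, each term is bounded above and tends to $-\infty$ as $|\eta_x|\to\infty$, uniformly in $n$ and $\pi$. Hence $\eta$ is bounded. By \eqref{eq:s2}, $h_{u0}$ and $h_{u1}$ cannot both be near $0$ or both be near $1$. In particular $b_u$ is bounded away from zero.

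Suppose that some $b_u\to\infty$ along a sequence of solutions. Pass to a subsequence on which $n$, $\lambda$ and all $h_{uy}$ converge. The limit of $\lambda$ must be $0$ or $1$, and by symmetry we take it to be $1$. Then $h_{u1}\to1$ in at least one stratum. In every such stratum $f_{x1}\to0$, so $g_u$ has a negative limit by \eqref{eq:gu}. In any other stratum $h_{u0}\to0$ and $h_{u1}$ has a positive limit, so $\pi_x\to1$ and $g_u\to0$ by \eqref{eq:s2}. This contradicts \eqref{eq:s3}. Thus $b$ is bounded, and so is $\log r$.

\medskip\noindent\emph{Step 2: proof of (i).}
Call a solution \emph{critical} if $(\lambda'-\lambda)\,\partial L_N/\partial\lambda\leq0$ for all $\lambda'\in[0,1]$. Every stationary point in $\Xi$ is critical. By \eqref{eq:law}, the sets $\{L_N\geq c\}$ are compact in $\bXi$. So $L_N$ has a maximizer there, which is also critical.

By Step 1 and continuity, as $n\to n^*$ the critical points stay in a compact set and accumulate only at critical points of $L$. By Proposition~\ref{prop:pos} and Lemma~\ref{lem:id}, the only such point is $\xi^*$. By Lemma~\ref{lem:id} again, $L_N$ is strictly concave on a fixed ball around $\xi^*$ when $n$ is near $n^*$. For such $n$ there is therefore exactly one critical point $\hat\xi$, and it lies in $\Xi$. This proves (i). It also shows that any other solution of \eqref{eq:s1}--\eqref{eq:s3} satisfies
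\begin{equation}\label{eq:inward}
\lambda=1\text{ and }\partial L_N/\partial\lambda<0,\qquad\text{or}\qquad
\lambda=0\text{ and }\partial L_N/\partial\lambda>0 .
\end{equation}

\medskip\noindent\emph{Step 3: limit points of EM.}
Fix such an $n$. The iterates stay in the compact set $\{L_N\geq L_N(\xi_0)\}\subset\bXi$. In the coordinates $(\eta,\alpha,\tau)$, the function $\mathcal Q(\cdot\mid\xi_k)$ has gradient $\nabla L_N(\xi_k)$ at $\xi_k$, and its Hessian is bounded by a constant $c$ that does not depend on $k$. So \eqref{eq:em} gives
\[
L_N(\xi_{k+1})-L_N(\xi_k)\geq|\nabla L_N(\xi_k)|^2/(2c),
\]
and $\nabla L_N(\xi_k)\to0$.

In these coordinates the derivative in $\eta$ along $v$ is the left side of \eqref{eq:s1}. Write $s_u$ for its value when $v$ is the indicator of $u$. The other derivatives are
\[
\frac{\partial L_N}{\partial\alpha_u}=\sum_{x\in u}(n_{x\times}-n_xm_x)+(h_{u0}-h_{u1})s_u,\qquad
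\frac{\partial L_N}{\partial\tau}=\sum_u(g_u-h_{u1}s_u).
\]
Hence every limit point solves \eqref{eq:s1}--\eqref{eq:s3}. If $\hat\xi$ is a limit point, then $L_N(\xi_k)$ increases to the maximum, and $\xi_k\to\hat\xi$. Otherwise all limit points satisfy \eqref{eq:inward}, and $\min(\lambda_k,1-\lambda_k)\to0$. It remains to exclude this case.

\medskip\noindent\emph{Step 4: EM moves away from the boundary.}
Take a subsequence converging to a point $\xi_\infty$ with $\lambda=1$. Put
\[
R_{uy}=\sum_{x\in u}n_{xy},\qquad E_{u1}=\sum_{x\in u}n_{x\times}\pi_x,\qquad E_{u0}=\sum_{x\in u}n_{x\times}(1-\pi_x),
\]
with $\pi_x$ evaluated at $\xi_k$. Let primes denote values at $\xi_{k+1}$, and put $G_{uy}=(1-h'_{uy})(E_{uy}-R_{uy}\omega'_{uy})$. The M-step solves $G_{u0}+G_{u1}=0$ for each $u$ and $\sum_uG_{u0}=0$. The last equation is
\begin{equation}\label{eq:update}
1-\lambda_{k+1}=\frac{\sum_u(1-h'_{u0})E_{u0}}{\sum_u(1-h'_{u0})R_{u0}b'_u}.
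\end{equation}
Since $1-\pi_x=(1-\lambda_k)/(1-\lambda_k+\lambda_kr_x)$ and the iterates lie in a compact set, $1-\lambda_{k+1}=O(1-\lambda_k)$. So along the subsequence $h'_{u0}\to0$ and $G_{u0}\to0$. Then $G_{u1}\to0$, which gives $b'_u\to\sum_{x\in u}n_{x\times}/R_{u1}$.

At $\xi_\infty$ we have $\pi_x=1$ and $m_x=b_uf_{x1}$. By \eqref{eq:s2} and \eqref{eq:gu}, $\sum_{x\in u}n_xf_{xy}=R_{uy}$ for $y=0,1$. Hence the limit of $b'_u$ is the value of $b_u$ at $\xi_\infty$, and at that point
\[
\frac{\partial L_N}{\partial\lambda}=\sum_x(n_{x\times}-n_xm_x)\left(1-\frac1{r_x}\right)
=\sum_ub_uR_{u0}-\sum_x\frac{n_{x\times}}{r_x}.
\]
This is negative by \eqref{eq:inward}. So along the subsequence, \eqref{eq:update} gives
\[
\frac{1-\lambda_{k+1}}{1-\lambda_k}\ \longrightarrow\ \frac{\sum_xn_{x\times}/r_x}{\sum_ub_uR_{u0}}\ \in(1,\infty).
\]
The subsequence was arbitrary. So for all large $k$, $\lambda_k>1/2$ implies $1/2<\lambda_{k+1}<\lambda_k$. By symmetry, $\lambda_k<1/2$ implies $\lambda_k<\lambda_{k+1}<1/2$. Thus $\min(\lambda_k,1-\lambda_k)$ is eventually increasing and cannot tend to zero. This proves (ii). \qed

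\begin{thebibliography}{99}
\bibitem[Baker and Laird(1988)]{baker88}
Baker, S. G. and Laird, N. M. (1988). Regression analysis for categorical variables with outcome subject to nonignorable nonresponse. \emph{J. Amer. Statist. Assoc.} 83, 62--69.

\bibitem[Beppu and Morikawa(2023)]{beppu23}
Beppu, K. and Morikawa, K. (2023). Verifiable identification condition for nonignorable nonresponse data with categorical instrumental variables. arXiv:2304.02270.

\bibitem[Daskalakis et~al.(2017)]{daskalakis17}
Daskalakis, C., Tzamos, C. and Zampetakis, M. (2017). Ten steps of EM suffice for mixtures of two Gaussians. \emph{Conference on Learning Theory}.

\bibitem[D'Haultf{\oe}uille(2010)]{dhault10}
D'Haultf{\oe}uille, X. (2010). A new instrumental method for dealing with endogenous selection. \emph{J. Econometrics} 154, 1--15.

\bibitem[Diggle and Kenward(1994)]{diggle94}
Diggle, P. and Kenward, M. G. (1994). Informative drop-out in longitudinal data analysis. \emph{Appl. Statist.} 43, 49--93.

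\bibitem[Fay(1986)]{fay86}
Fay, R. E. (1986). Causal models for patterns of nonresponse. \emph{J. Amer. Statist. Assoc.} 81, 354--365.

\bibitem[Ghosh and Vellaisamy(2020)]{ghosh20}
Ghosh, S. and Vellaisamy, P. (2020). On the occurrence of boundary solutions in two-way incomplete tables. \emph{REVSTAT} 18, 89--108.

\bibitem[Ho\c{s}ten and Sullivant(2007)]{hosten07}
Ho\c{s}ten, S. and Sullivant, S. (2007). The algebraic complexity of maximum likelihood estimation for bivariate missing data. arXiv:0709.0935.

\bibitem[Ibrahim and Lipsitz(1996)]{ibrahim96}
Ibrahim, J. G. and Lipsitz, S. R. (1996). Parameter estimation from incomplete data in binomial regression when the missing data mechanism is nonignorable. \emph{Biometrics} 52, 1071--1078.

\bibitem[Jin et~al.(2016)]{jin16}
Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J. and Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. \emph{Advances in Neural Information Processing Systems} 29.

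\bibitem[Ma et~al.(2003)]{ma03}
Ma, W.-Q., Geng, Z. and Li, X.-T. (2003). Identification of nonresponse mechanisms for two-way contingency tables. \emph{Behaviormetrika} 30, 125--144.

\bibitem[Machin et~al.(1988)]{machin88}
Machin, D., Farley, T., Busca, B., Campbell, M. and d'Arcangues, C. (1988). Assessing changes in vaginal bleeding patterns in contracepting women. \emph{Contraception} 38, 165--179.

\bibitem[Mei et~al.(2018)]{mei18}
Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.} 46, 2747--2774.

\bibitem[Miao et~al.(2015)]{miao15}
Miao, W., Liu, L., Tchetgen Tchetgen, E. and Geng, Z. (2015). Identification, doubly robust estimation, and semiparametric efficiency theory of nonignorable missing data with a shadow variable. arXiv:1509.02556.

\bibitem[Morikawa and Kano(2014)]{morikawa14}
Morikawa, K. and Kano, Y. (2014). Identification problem for the analysis of binary data with non-ignorable missing. arXiv:1405.3380.

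\bibitem[Olsen(1982)]{olsen82}
Olsen, R. J. (1982). Distributional tests for selectivity bias and a more robust likelihood estimator. \emph{Internat. Econom. Rev.} 23, 223--240.

\bibitem[Rockafellar(1969)]{rockafellar69}
Rockafellar, R. T. (1969). The elementary vectors of a subspace of $R^N$. In \emph{Combinatorial Mathematics and Its Applications}, 104--127. University of North Carolina Press.

\bibitem[Srebro(2007)]{srebro07}
Srebro, N. (2007). Are there local maxima in the infinite-sample likelihood of Gaussian mixture estimation? \emph{Conference on Learning Theory}.

\bibitem[Wu(1983)]{wu83}
Wu, C. F. J. (1983). On the convergence properties of the EM algorithm. \emph{Ann. Statist.} 11, 95--103.

\bibitem[Xu et~al.(2016)]{xu16}
Xu, J., Hsu, D. and Maleki, A. (2016). Global analysis of expectation maximization for mixtures of two Gaussians. \emph{Advances in Neural Information Processing Systems} 29.

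\bibitem[Xu et~al.(2018)]{xu18}
Xu, J., Hsu, D. and Maleki, A. (2018). Benefits of over-parameterization with EM. \emph{Advances in Neural Information Processing Systems} 31.
\end{thebibliography}

\end{document}
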